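# A note on the exact rate of the accelerated proximal gradient method for smooth nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how much acceleration can be obtained from the accelerated proximal gradient (APG) method in [Wang, H. and Xu, H.-K., *A note on the accelerated proximal gradient method for nonconvex optimization*, Carpathian J. Math., 34 (2018)] when the nonsmooth term is absent and the objective has Lipschitz gradient and Hessian. For a constant stepsize and an explicit family of momentum sequences with $1-\beta_k\asymp k^{-\alpha}$, $0\le\alpha\le1$, we find the exact worst-case order of the least gradient norm among $N$ iterates. It beats $N^{-1/2}$ if and only if $0<\alpha<1/5$, and $\alpha=1/7$ attains the optimal order $N^{-4/7}$. The order falls back to $N^{-1/2}$ if the momentum is bounded away from 1, and also for suitable stepsizes varying in an arbitrarily short interval.

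*2020 Mathematics Subject Classification.* 90C26, 90C30, 90C60.

*Key words and phrases.* accelerated proximal gradient method, nonconvex optimization, lower bound, Lipschitz Hessian, variable stepsizes.

## 1. INTRODUCTION

The method studied in this note was designed for the problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x),\tag{1.1}$$

where $\nabla f$ is $L$-Lipschitz and $g$ is proper and lower semicontinuous.

For convex data, Nesterov's extrapolation accelerates the proximal gradient method [1]. The APG method of [15, 9] carries it over to nonconvex data through a test akin to the function restart of [11]. After a proximal gradient step to $x_k$, it forms $v_k=x_k+\beta_k(x_k-x_{k-1})$ and continues from the better of these two points. Li et al. [9] use $\beta_k=k/(k+3)$ and a constant stepsize. Wang and Xu [14] let the stepsizes vary in an interval $[a,b]\subset(0,1/L)$, keep $\beta_k$ away from 1, and prove finite length under the Kurdyka-Łojasiewicz (KL) property. They note that acceleration is open in the nonconvex case. We ask how much acceleration the method can deliver, and what their two changes cost.

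We measure progress by the least gradient norm among $N$ iterates and take $g=0$. If only $\nabla f$ is Lipschitz, no method improves on the dimension-free order $N^{-1/2}$ [3], so we assume that the Hessian is Lipschitz too. The optimal order for deterministic first-order methods is then $N^{-4/7}$. It was attained up to logarithms with negative curvature steps [2, 7], and exactly with specially designed restarts [8, 10]. The matching lower bound is due to Zhou [16].

Okamura, Marumo and Takeda [12] discovered that friction of order $T^{-1/7}$ gives this rate for an average of the heavy-ball trajectory on $[0,T]$, and asked about the trajectory itself. Related discrete methods use random parameters [6], where a $k^{-1/7}$ schedule is also suggested, or reduce the momentum after long steps [13]. A special stepsize rule for gradient descent also suffices [5]. None of these results covers the APG method, for which we know of no bound better than $N^{-1/2}$ on this class.

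We prove two theorems. The first concerns a constant stepsize and an explicit family of sequences with $1-\beta_k\asymp k^{-\alpha}$, which joins $\beta_k=0$ to $\beta_k=k/(k+3)$. The worst-case order is exactly $N^{-q(\alpha)}$, where

$$q(\alpha)=\begin{cases}(1+\alpha)/2,&0\le\alpha\le1/7,\\ (3-5\alpha)/4,&1/7\le\alpha\le1/5,\\ 1/2,&1/5\le\alpha\le1.\end{cases}\tag{1.2}$$

Thus the momentum of [9] gives no acceleration. The choice $\alpha=1/7$ gives a monotone method of optimal order, which needs no averaging and no problem constant other than $L$. The second theorem shows that either change made in [14] can destroy this acceleration by itself. The examples depend on $N$, but have at most three variables. For $\alpha\ne1/7$ they give larger lower bounds for the APG method than the general bound of [16].

## 2. PRELIMINARIES

The letters $c,C$ denote positive constants which may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. We identify $\mathbb C$ with the Euclidean plane.

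### 2.1. Functions with Lipschitz Hessian.

**Definition 2.1.** Fix $L,\rho,\Delta>0$. The class $\mathcal F$ consists of all $f\in C^2(\mathbb R^d)$, with $d\ge1$ arbitrary, such that $\nabla f$ is $L$-Lipschitz, $\nabla^2f$ is $\rho$-Lipschitz and $f(0)-\inf f\le\Delta$.

The descent lemma and the Lipschitz continuity of $\nabla f$ give the following standard facts.

**Lemma 2.1.** *If $f\in\mathcal F$, $0<\lambda<1/L$ and $x=y-\lambda\nabla f(y)$, then*

$$f(y)-f(x)\ge\tfrac\lambda2\|\nabla f(y)\|^2,\qquad(1-\lambda L)\|\nabla f(y)\|\le\|\nabla f(x)\|\le2\|\nabla f(y)\|.\tag{2.3}$$

To make the examples coercive, fix a smooth convex function $\Psi$ which vanishes on $(-\infty,0]$ and satisfies $\Psi''\le L/2$ and $|\Psi'''|\le\rho/2$, with $\Psi''$ a positive constant on $[1,\infty)$. For $R>0$ put $\Psi_R(z)=\Psi(-z)+\Psi(z-R)$. Then $\Psi_R=0$ on $[0,R]$, and $\sup_{t\ge0}(\varepsilon t-\Psi(t))\to0$ as $\varepsilon\downarrow0$.

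### 2.2. Momentum Sequences.

Given numbers $\beta_k\ge0$, we write

$$\theta_k=1-\beta_k,\qquad m_1=1,\qquad m_{k+1}=1+\beta_km_k.\tag{2.4}$$

**Definition 2.2.** For $0\le\alpha\le1$, the *momentum of order $\alpha$* is $\beta_k=\beta(k)$, where

$$m(t)=\Big(\frac{t+3}4\Big)^\alpha,\qquad\beta(t)=\frac{m(t+1)-1}{m(t)},\qquad t\ge1.\tag{2.5}$$

For this sequence $m_k=m(k)$. The orders 0 and 1 give $\beta_k=0$ and $\beta_k=k/(k+3)$. Since $0\le m'\le1/4$, the function $\theta(t)=1-\beta(t)$ satisfies

$$\frac3{t+3}\le\frac3{4m(t)}\le\theta(t)\le\frac1{m(t)},\qquad\theta^{(j)}(t)=O(t^{-\alpha-j}).\tag{2.6}$$

If $\alpha<1$, then $t^\alpha\theta(t)\to4^\alpha$.

**Lemma 2.2.** *Let $0<\alpha\le1$. There is a smooth convex function $S$ on $[0,\infty)$ with $S(0)=0$ such that, for $t\ge1$ and $j\ge1$,*

$$S(t)-S(t-1)=m(t),\qquad S'(t)\asymp t^\alpha,\qquad S^{(j)}(t)=O(t^{1+\alpha-j}).$$

*Proof.* For $\alpha=1$ take $S(t)=t(t+7)/8$. Otherwise define $S$ by $S(0)=0$, $S(1)=1$ and $S''(t)=-\sum_{i\ge1}m''(t+i)>0$. This gives the bounds for $j\ge2$. The function $S(t)-S(t-1)-m(t)$ is affine, its derivative tends to 0, and it vanishes at 1. Hence it is zero. Convexity now gives $m(t)\le S'(t)\le m(t+1)$. $\square$

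### 2.3. Resonance Lemma.

The next lemma is a discrete form of classical parametric resonance: a slight variation of the stepsize can sustain an oscillation forever.

**Lemma 2.3.** *Let $0<a<b<1/L$, and let $\beta_k\in(0,1]$ tend to 1. There exist $h\in(0,L]$ and $\lambda_k\in[a,b]$ such that the sequence given by $u_0=1$, $u_1=1-\lambda_1h$ and*

$$u_{k+1}=(1-\lambda_{k+1}h)\big(u_k+\beta_k(u_k-u_{k-1})\big)\tag{2.7}$$

*is bounded and satisfies $\liminf|u_k|>0$.*

*Proof.* We first find a periodic solution for large $k$. Let $\omega=\pi/n$, with $n$ a large integer. On the span of $\sin t,\cos t,\sin3t,\cos3t$, the operator

$$D\varphi(t)=-\omega^{-2}\big(\varphi(t)-2\varphi(t-\omega)+\varphi(t-2\omega)\big)$$

tends to $-d^2/dt^2$ as $n\to\infty$. Hence there are $\eta_n\to0$ such that $\varphi(t)=\sin t+\eta_n(\cos t-\cos3t)$ satisfies $D\varphi(0)=0$. Both $\varphi$ and $D\varphi$ are then combinations of $\sin t$, $\sin3t$ and $\cos t-\cos3t$, with coefficients tending to $(1,0,0)$. Each of these three functions is $\sin t$ times a bounded function. So both $\varphi$ and $D\varphi$ equal $(1+o(1))\sin t$, uniformly in $t$.

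The sequence $u_k^*=\varphi(\omega(k+\frac12))$ is therefore periodic, has no zero term, and satisfies

$$\frac{u^*_{k+1}}{2u_k^*-u^*_{k-1}}=1-\omega^2(1+o(1))$$

uniformly in $k$. Put $h=2\omega^2/(a+b)$. Fix $n$ so large that $h\le L$ and all these ratios lie in $(1-bh,1-ah)$. By periodicity and $\beta_k\to1$, there is $k_0$ such that $u^*$ solves (2.7) for all $k\ge k_0$, with suitable stepsizes $\lambda^*_{k+1}\in[a,b]$.

It remains to reach a multiple of $u^*$ from the given initial values. Run (2.7) with a constant stepsize $\lambda\in[a,b]$, and put

$$\mu=1-\lambda h+i\sqrt{\lambda h(1-\lambda h)},\qquad\zeta_k=u_k-\bar\mu u_{k-1},\qquad\zeta_k^*=u_k^*-\bar\mu u^*_{k-1}.$$

These are continuous functions of $\lambda$. Since $\beta_k>0$, two consecutive terms $u_k$ never vanish, so $\zeta_k\neq0$. Substitution gives $\zeta_{k+1}=\mu\zeta_k+O(\theta_k|\zeta_k|)$, uniformly in $\lambda$.

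Now $\arg\mu=\arcsin\sqrt{\lambda h}$ increases strictly with $\lambda$. Thus the increment of $\arg\zeta_k$ over $[a,b]$ tends to infinity with $k$. The increment of $\arg\zeta_k^*$ is less than $\pi$ in absolute value, because $\zeta_k^*$ is never real. So $\zeta_{k_1}/\zeta^*_{k_1}$ is real for some $k_1\ge k_0$ and some $\lambda$. This says that $(u_{k_1},u_{k_1-1})$ is a nonzero multiple of $(u^*_{k_1},u^*_{k_1-1})$. Take $\lambda_k=\lambda$ for $k\le k_1$ and $\lambda_k=\lambda_k^*$ afterwards. $\square$

## 3. MAIN RESULTS

We state the method of [9, 14] with general parameters.

---

**Algorithm 1** (APG)

**Input:** $y_1=x_0$, $\ \beta_k\ge0$, $\ 0<\lambda_k<1/L$

**for** $k=1,2,\dots$ **do**

$\qquad x_k\in\operatorname{prox}_{\lambda_kg}(y_k-\lambda_k\nabla f(y_k))$

$\qquad v_k=x_k+\beta_k(x_k-x_{k-1})$

$\qquad$**if** $F(v_k)<F(x_k)$ **then** $y_{k+1}=v_k$ (accept), **else** $y_{k+1}=x_k$ (reject)

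**end for**

---

Wang and Xu proved the following convergence result.

**Theorem 3.1.** [14, Theorem 3.2] *Let $F$ in (1.1) be a KL function which is bounded below and has bounded sublevel sets. If $\beta_k=1/(k+1)$ and $0<a\le\lambda_k\le b<1/L$, then $\{x_k\}$ has finite length and converges to a critical point of $F$.*

They remark that it is enough to keep $\beta_k$ away from 1. From now on $g=0$ and $x_0=0$. For given sequences $\{\beta_k\}$ and $\{\lambda_k\}$, put

$$E_N=\sup_{f\in\mathcal F}\ \min_{1\le k\le N}\|\nabla f(x_k)\|.\tag{3.8}$$

Since $f(y_k)\le f(x_{k-1})$, summing (2.3) shows that

$$E_N^2\le\frac{8\Delta}{aN}\qquad\text{if }\lambda_k\ge a>0\text{ for all }k.\tag{3.9}$$

Our two theorems describe when this can be improved. The relations in them hold as $N\to\infty$.

**Theorem 3.2.** *Let $\lambda_k\equiv\lambda\in(0,1/L)$, and let $\{\beta_k\}$ be the momentum of order $\alpha\in[0,1]$. Then $E_N\asymp N^{-q(\alpha)}$, with $q$ given by (1.2). Functions of at most three variables suffice for the lower bound.*

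**Theorem 3.3.** *Let $0<a<b<1/L$.*

(i) *If $\beta_k\ge0$ and $\sup\beta_k<1$, then $E_N\asymp N^{-1/2}$ for every sequence of stepsizes in $[a,b]$.*

(ii) *If $\beta_k\in(0,1)$ and $1-\beta_k\asymp k^{-\alpha}$ for some $\alpha\in(0,1]$, then there is a sequence of stepsizes in $[a,b]$, independent of $N$, for which $E_N\asymp N^{-1/2}$. Convex functions of two variables suffice for the lower bound.*

We prove two lower bounds and then an upper bound. When the stepsize is constant, we replace $f$ by $\lambda f$. This preserves the iterates, makes the stepsize 1, and multiplies $L,\rho,\Delta$ by $\lambda$.

The first lower bound expresses the cost of too little momentum.

**Proposition 3.1.** *For any parameters in Algorithm 1 and all large $N$, we have $E_N^2\ge L\Delta/(2\sum_{k\le N}m_k)$.*

*Proof.* Denote the right side by $\varepsilon^2$, with $\varepsilon>0$, and let $R=\Delta/(2\varepsilon)$. On the function $-\varepsilon z$ the algorithm gives $x_k\le v_k\le x_{k+1}$ and $x_k-x_{k-1}\le\varepsilon m_k/L$. Hence $x_N\le R$. The first $N$ iterates are thus the same for $f(z)=-\varepsilon z+\Psi_R(z)$, and $|f'(x_k)|=\varepsilon$. Since $\varepsilon\to0$, we have $f(0)-\inf f\le\Delta/2+o(1)$, so $f\in\mathcal F$ for large $N$. $\square$

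The second expresses the cost of too much momentum. Prescribed circular orbits were used for the heavy-ball method in [4]. A monotone method cannot cycle, so we use a helix. The descent along its axis sustains the rotation and causes every extrapolation to be accepted.

**Proposition 3.2.** *In the setting of Theorem 3.2, let $\alpha>0$ and $\nu=\min\{\alpha,1/5\}$. Then $E_N\ge cN^{-(3-5\nu)/4}$ for large $N$, and functions of three variables suffice.*

*Proof.* Assume $\lambda=1$. Let $\kappa,\eta\in(0,1]$ be constants to be chosen, and let $N$ be large. Until the last step, all other constants depend only on $\alpha$ and on the order of differentiation.

*Step 1: scales.* Put

$$\mu=\frac{\alpha+3\nu}2\le\frac45,\qquad\omega=(\kappa N^{3\nu-1})^{1/4},\qquad\tau=\frac1\omega,\qquad r=\eta\omega N^{-\nu},$$

$$\sigma=\omega^{2+\mu},\qquad U(t)=\omega^2t^{\alpha-\mu},\qquad\ell(t)=U(t)/\omega.$$

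Then $\omega\to0$ and $\tau=o(N)$. On $J=[\tau,4N]$ we have $U\le2$ and

$$\omega^2\le2t^{-\nu},\qquad\ell\ge\omega t^{-\nu}\ge\frac r2,\qquad t^{-\nu}\omega^2r^2\le2\eta^2t^{-\alpha}U^2=2\eta^2\omega^4t^{-3\nu}.\tag{3.10}$$

For a positive function $M$, write $u\in\mathcal S(M)$ if $|u^{(j)}|\le C_j\omega^jM$ on $J$ for all $j\ge0$. Then $\mathcal S(M)\mathcal S(\tilde M)\subset\mathcal S(M\tilde M)$. Also $t^p\in\mathcal S(t^p)$, because $1/t\le\omega$ on $J$.

*Step 2: the curve.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,2]$ and to 1 on $[3,\infty)$. Let $\zeta(s)=\exp(-\mu\int_0^s\chi(u)\,du/u)$. Thus $\zeta=1$ on $[0,2]$, and $s^\mu\zeta(s)$ is nondecreasing and is constant for $s\ge3$. With $S$ from Lemma 2.2, define $X=(X_1,X_2):[0,\infty)\to\mathbb R\times\mathbb C$ by

$$X_1(t)=\sigma\int_0^tS'(u)\zeta(\omega u)\,du,\qquad X_2(t)=r\chi(\omega t)e^{i\omega t}.$$

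For $t\ge1$ put

$$V(t)=X(t)-X(t-1),\qquad Y(t)=X(t)+\beta(t)V(t),$$

$$\Phi(t)=X(t+1)-Y(t)=V(t+1)-V(t)+\theta(t)V(t).$$

Subscripts 1 and 2 denote components. We shall construct $f$ with $\nabla f(Y)=-\Phi$. For $1\le t\le2\tau-1$ we have $V=(\sigma m,0)$, and so $\Phi=(\sigma,0)$.

On $J$, Lemma 2.2 gives $X_1'\asymp V_1\asymp U$ and $X_1^{(j+1)}=O(Ut^{-j})$. Since $tX_1'(t)$ is nondecreasing for $t\ge1$, we have $V_1(t+1)\ge(1-1/t)V_1(t)$ on $J$. By (2.6), $\theta(t)\ge2/t$ for $t\ge6$. Consequently,

$$\Phi_1\in\mathcal S(t^{-\alpha}U),\qquad\Phi_1\ge\tfrac12\theta V_1\ge ct^{-\alpha}U\quad\text{on }J.\tag{3.11}$$

Next, $X_2,Y_2\in\mathcal S(r)$ and $V_2\in\mathcal S(\omega r)$. We claim that

$$\Pi:=-\Phi_2-\omega^2Y_2\in\mathcal S(t^{-\nu}\omega r).\tag{3.12}$$

Indeed,

$$-\Pi=\big[X_2(t+1)-(2-\omega^2)X_2(t)+X_2(t-1)\big]+(\theta+\omega^2\beta)V_2.$$

The last term is covered by (2.6) and (3.10). The bracket lies in $\mathcal S(\omega^2r)$, which suffices for $t\le4\tau$, where $\omega\le4t^{-\nu}$. For $t\ge4\tau$ it equals $(2\cos\omega-2+\omega^2)X_2$, and the coefficient is $O(\omega^4)$. This proves (3.12).

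*Step 3: the function.* We have $Y_1'\in\mathcal S(U)$ and $Y_1'=X_1'(1+O(\omega))\asymp U$. Hence $z=Y_1(t)$ is a smooth change of variable on $J$, and $d/dz$ maps $\mathcal S(M)$ into $\mathcal S(M/\ell)$. Let $\xi(t)=1-\chi(t/N)\in\mathcal S(1)$. For $z=Y_1(t)$, define

$$P(z)=\xi(t)\Pi(t),\qquad\phi'(z)=-\xi(t)\Phi_1(t)-\langle P'(z),Y_2(t)\rangle.$$

The pair $(P,\phi')$ equals $(0,-\sigma)$ for $t\le2\tau-1$ and $(0,0)$ for $t\ge3N$. Extend it to all real $z$ by these constant values, and set $\phi(0)=0$. Define

$$f(z,w)=\phi(z)+\frac{\omega^2}2|w|^2+B(z,w),\qquad B(z,w)=\langle P(z),w\rangle\Big(1-\chi\Big(\frac{|w|}{4\ell(t)}\Big)\Big),$$

with $B=0$ for $z\notin Y_1(J)$. This function is smooth. Since $3r\le6\ell$, the last factor equals 1 near all points with $|w|\le3r$. In particular,

$$\nabla f(Y(t))=-\Phi(t),\qquad\tau\le t\le2N.\tag{3.13}$$

By (3.10)–(3.12), $\phi'\in\mathcal S(t^{-\alpha}U)$ as a function of $t$. Therefore

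$$|\phi^{(j)}|\le Ct^{-\alpha}\omega\ell^{2-j}\quad(j\ge1),\qquad\|\nabla^jB\|\le Ct^{-\nu}\omega r\ell^{1-j}\quad(j\ge0).$$

Using (3.10) again, we obtain $\|\nabla^2f\|\le C\omega$, $\|\nabla^3f\|\le C$ and $|B|\le Cr$ everywhere. The variation of $\phi$ on $[0,\infty)$ is at most

$$\sigma^2S(\tau+1)+C\int_Jt^{-\alpha}U^2\,dt\le C\omega^2+C\omega^4N^{1-3\nu},$$

and $\phi\ge0$ on $(-\infty,0]$. Thus $f(0)-\inf f\le C\kappa+o(1)$.

*Step 4: the iterates.* We show by induction that $x_k=X(k)$ and $y_{k+1}=Y(k)$ for $1\le k\le N$. This holds for $k\le\tau+1$, because the points concerned lie in the region where $f=-\sigma z+\omega^2|w|^2/2$. For larger $k$, by (3.13), we need only check that $f(Y(k))<f(X(k))$.

Let $(z,w)$ lie on the segment from $X(k)$ to $Y(k)$. Then $|w|\le3r$. Since $Y_1(k-1)<X_1(k)$, we have $z=Y_1(t)$ with $t\in[k-1,k]$. Now

$$\begin{aligned}\langle\nabla f(z,w),V(k)\rangle={}&-\Phi_1(t)V_1(k)+\langle P'(z),w-Y_2(t)\rangle V_1(k)\\&+\langle P(z),V_2(k)\rangle+\omega^2\langle w,V_2(k)\rangle.\end{aligned}$$

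The first term is at most $-ct^{-\alpha}U^2$. The second and third are $O(t^{-\nu}\omega^2r^2)$ by (3.12). So is the fourth, because

$$\langle w,V_2(k)\rangle=\tfrac12\big(|X_2(k)|^2-|X_2(k-1)|^2\big)+O(\omega^2r^2),$$

where the difference is $O(\omega r^2)$ for $k\le4\tau$ and zero afterwards. By (3.10), we can fix $\eta$, depending only on $\alpha$, so that the sum is negative along the whole segment. Hence $v_k$ is accepted.

*Step 5: the gradients.* We have $\|\nabla f(y_1)\|=\sigma\ge\omega^2r$. For $k\le4\tau$, Step 2 gives $\Phi_1(k)\ge c\sigma$. For $k\ge4\tau$,

$$|\Phi_2(k)|=r\,|e^{i\omega}-\beta_k|\,|1-e^{-i\omega}|\ge r\sin^2\omega.$$

So $\|\nabla f(y_k)\|\ge c\omega^2r=c\eta\kappa^{3/4}N^{-(3-5\nu)/4}$ for all $k\le N$.

Finally replace $f(x)$ by $K^2f(x/K)$. This multiplies the iterates and their gradients by $K$ and divides third derivatives by $K$. Choose $K$ so that the third derivative is bounded by $\rho/2$. Then choose $\kappa$ so that the initial gap is at most $\Delta/2$ for large $N$. Adding $\Psi_R(z)$ with $R$ large preserves the first $N$ iterates and gives a coercive member of $\mathcal F$. The assertion follows from (2.3). $\square$

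We turn to the upper bound. The difficulty is that a rejection discards the accumulated momentum. We shall see that a rejection can occur only if the curvature along the last step is sufficiently positive, up to a cubic error. As a result, one inequality covers both outcomes of the test.

Let $\lambda=1$, so that $L<1$, and let $f\in\mathcal F$. Write

$$s_k=x_k-x_{k-1},\qquad p_k=\nabla f(y_k),\qquad G_k=\nabla f(x_k),\qquad H_k=\nabla^2f(x_k),$$

$$\delta_k=f(x_{k-1})-f(x_k),\qquad\sigma_k=f(y_k)-f(x_k),\qquad A_k=\langle(I-H_k)^{-1}G_k,G_k\rangle.$$

Until the end of the proof of Proposition 3.3, the constants $c,C$ and those implied by $O(\cdot)$ depend only on this normalized $L$. Lemma 2.1 gives

$$\tfrac12\|p_k\|^2\le\sigma_k\le\delta_k,\qquad\|G_k\|^2\le8\sigma_k,\qquad0\le A_k\le C\sigma_k,\qquad\sum_k\delta_k\le\Delta.\tag{3.14}$$

When $\beta_k>0$, define

$$T_k=\frac{2(\beta_k\delta_k+\sigma_{k+1}-\delta_{k+1})}{\beta_k(1+\beta_k)},\qquad W_k=2T_k+A_k+\beta_kA_{k-1}.$$

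**Lemma 3.1.** *If $k\ge2$ and $\beta_k,\beta_{k+1}\in[2/3,1)$, then*

$$W_{k+1}\le W_k-2(1-\beta_k^2)T_k+|\beta_{k+1}-\beta_k|A_k+C\rho(\|s_k\|^3+\|s_{k+1}\|^3),\tag{3.15}$$

$$\|s_{k+1}\|^2\le\beta_k\|s_k\|^2+2\delta_{k+1}/\theta_k,\tag{3.16}$$

$$\|s_{k+1}\|^2\le\beta_k^2\|s_k\|^2+3\delta_{k+1}+C\rho\|s_k\|^3.\tag{3.17}$$

*Proof.* Put $\beta=\beta_k$, $H=H_k$ and $Q_j=\langle H_js_j,s_j\rangle$. Expanding $f(x_{k-1})$ and $f(v_k)$ at $x_k$, we find

$$f(x_k)-f(v_k)=\beta\delta_k-\tfrac12\beta(1+\beta)Q_k+O(\rho\|s_k\|^3).$$

The test says that $\delta_{k+1}-\sigma_{k+1}=\max\{f(x_k)-f(v_k),0\}$. Hence

$$\begin{aligned}&T_k\le Q_k+O(\rho\|s_k\|^3)&&\text{always},\\&T_k=Q_k+O(\rho\|s_k\|^3)&&\text{if }v_k\text{ is accepted},\\&T_k=2\delta_k/(1+\beta)\ge\sigma_k&&\text{if }v_k\text{ is rejected}.\end{aligned}\tag{3.18}$$

The same holds at the index $k+1$.

Let $\hat\beta=\beta$ if $v_k$ is accepted and $\hat\beta=0$ otherwise, so that $s_{k+1}=\hat\beta s_k-p_{k+1}$. Put $r=\|s_k\|+\|s_{k+1}\|$. Then $\|p_{k+1}\|\le r$. By Lipschitz continuity and (2.3), the vectors $G_{k-1},G_k,G_{k+1},p_k$ are also $O(r)$. Taylor's formula gives

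$$p_{k+1}=(I-H)^{-1}G_{k+1}+O(\rho r^2),$$

$$H(s_{k+1}+\hat\beta s_k)=G_{k+1}-(1-\hat\beta)G_k-\hat\beta G_{k-1}+O(\rho r^2).$$

Substituting these one at a time, we get

$$\begin{aligned}Q_{k+1}-\hat\beta^2Q_k&=-\langle H(s_{k+1}+\hat\beta s_k),p_{k+1}\rangle+O(\rho r^3)\\&=-\big\langle G_{k+1}-(1-\hat\beta)G_k-\hat\beta G_{k-1},(I-H)^{-1}G_{k+1}\big\rangle+O(\rho r^3).\end{aligned}$$

The matrix $(I-H)^{-1}$ is positive definite and differs from $(I-H_{k\pm1})^{-1}$ by $O(\rho r)$. Thus $2\langle G_j,(I-H)^{-1}G_{k+1}\rangle\le A_j+A_{k+1}+O(\rho r^3)$ for $j=k-1,k$. Together with (3.18), this yields

$$2T_{k+1}+A_{k+1}\le2\hat\beta^2T_k+(1-\hat\beta)A_k+\hat\beta A_{k-1}+O(\rho r^3).\tag{3.19}$$

We claim that (3.19) also holds with $\beta$ in place of $\hat\beta$ when $v_k$ is rejected. Since $y_k=x_k+p_k$,

$$A_k=\langle(I-H)p_k,p_k\rangle+O(\rho r^3),\qquad\sigma_k=\langle(I-\tfrac12H)p_k,p_k\rangle+O(\rho r^3).$$

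As $H\succeq-I$, we have $I-H\preceq\frac43(I-\frac12H)$. The last line of (3.18) and $\beta\ge2/3$ then give $A_k\le2\beta T_k+O(\rho r^3)$. Hence $A_k\le2\beta^2T_k+(1-\beta)A_k+O(\rho r^3)$, which proves the claim. Adding $\beta_{k+1}A_k$ to both sides gives (3.15).

By convexity, $(\beta\|s_k\|+\|p_{k+1}\|)^2\le\beta\|s_k\|^2+\|p_{k+1}\|^2/\theta_k$, which gives (3.16). Inequality (3.17) is immediate if $v_k$ is rejected. If it is accepted, expand $f(x_k)$ at $v_k$ and use (3.18) to obtain

$$\begin{aligned}-2\beta\langle p_{k+1},s_k\rangle&=2(\delta_{k+1}-\sigma_{k+1})-\beta^2T_k+O(\rho\|s_k\|^3)\\&\le3(\delta_{k+1}-\sigma_{k+1})+O(\rho\|s_k\|^3).\end{aligned}$$

Now expand $\|\beta s_k-p_{k+1}\|^2$ and use $\|p_{k+1}\|^2\le2\sigma_{k+1}$. $\square$

We apply the lemma near an index where the objective decreases little. There the steps are short and the cubic errors are small, in the spirit of the "improve or localize" argument of [7].

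**Proposition 3.3.** *Let $\lambda_k\equiv\lambda\in(0,1/L)$, $\beta_k\in[0,1]$ and $0<\alpha<1/5$. Suppose that $k^\alpha\theta_k$ has a finite positive limit and that $|\beta_{k+1}-\beta_k|\le\theta_k^2$ for large $k$. Then, for all large $N$,*

$$E_N^2\le C\Big(\frac{\Delta\theta_N}{\lambda N}+\frac{\lambda^{1/2}\rho\Delta^{3/2}}{N^{3/2}\theta_N^{5/2}}\Big),\tag{3.20}$$

*where $C$ depends only on $\lambda L$.*

*Proof.* Assume $\lambda=1$. Let $n=\lfloor N/5\rfloor$ and $\theta=\min\{\theta_k:n-1\le k\le N\}$. For large $N$ we have $\theta\le\theta_k\le2\theta\le1/3$ in this range. Sums without limits run over $n\le k\le4n$.

Let $\gamma=\eta\theta$, where $\eta\in(0,1/4]$ will depend only on $L$. Call a term *negligible* if it is bounded by a polynomial in $N$ times $e^{-\gamma n/4}$, uniformly over $f\in\mathcal F$ and the index $j$ below. Such a term decays faster than every power of $N$. Note that $|W_k|\le C\Delta$ in our range and $\|s_k\|\le k\sqrt{2\Delta}$.

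*Step 1: a weighted estimate.* For an integer $j\in[2n,3n]$, put $\psi_k=1/\cosh(\gamma(k-j))$. Then

$$|\psi_k-\psi_{k-1}|\le2\gamma\psi_k,\qquad|\psi_{k+1}-2\psi_k+\psi_{k-1}|\le C\gamma^2\psi_k.$$

All boundary terms produced by shifting indices in this step are negligible. Multiply (3.15) by $\psi_k$, sum by parts and insert the definitions of $W_k$ and $T_k$. Up to negligible terms, (3.14) gives

$$\sum c_k(\sigma_{k+1}+\beta_k\delta_k-\delta_{k+1})\le C\gamma\sum\psi_k\sigma_k+C\sum\psi_k(\theta^2\delta_k+\rho\|s_k\|^3),$$

where $C$ does not depend on $\eta$ and

$$c_k=\frac4{\beta_k(1+\beta_k)}\big[(1-\beta_k^2)\psi_k-(\psi_k-\psi_{k-1})\big].$$

The assumptions on $\beta_k$ and the estimates for $\psi_k$ imply

$$\theta\psi_k\le c_k\le C\theta\psi_k,\qquad|\beta_kc_k-c_{k-1}|\le C\theta^2\psi_k.$$

A second summation by parts turns the left side into $\sum c_k\sigma_{k+1}+\sum(\beta_kc_k-c_{k-1})\delta_k$. Fix $\eta$ so small that the term $C\gamma\sum\psi_k\sigma_k$ can be absorbed on the left. Since $\theta\sum\psi_k\ge c$, we obtain, up to negligible terms,

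$$\min_{k\le N}\sigma_k\le C\theta\sum\psi_k\sigma_k\le C\sum\psi_k(\theta^2\delta_k+\rho\|s_k\|^3).\tag{3.21}$$

*Step 2: choice of $j$.* Put $u_k=e^{\gamma|k-j|/4}$, so that $\psi_k\le2u_k^{-4}$. Averaging over $j$ and using (3.14), we find $j$ with

$$\sum\delta_k/u_k\le D:=\frac{C\Delta}{N\theta}.$$

For $i\le k$ we have $(1-\theta)^{k-i}\le u_k/u_i$. Hence, for $n\le k\le4n$ and large $N$,

$$(1-\theta)^{k-n}\|s_n\|^2+\sum_{i=n+1}^k(1-\theta)^{k-i}\delta_i\le2Du_k,$$

because $\|s_n\|^2/u_n$ is negligible. Iterating (3.16) therefore gives $\|s_k\|^2\le CDu_k/\theta$.

To improve this, insert $C\rho\|s_k\|^3\le\frac\theta2\|s_k\|^2+C'\rho^2\|s_k\|^4/\theta$ into (3.17). Since $\beta_k^2\le1-\frac32\theta$, we get

$$\|s_{k+1}\|^2\le(1-\theta)\|s_k\|^2+3\delta_{k+1}+C\rho^2D^2\theta^{-3}u_k^2.$$

Iterating again, and using $u_i^2\le e^{\gamma(k-i)/2}u_k^2$ for $i\le k$, we obtain

$$\|s_k\|^2\le C(D+\rho^2D^2\theta^{-4})u_k^2\le CDu_k^2.$$

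The last inequality holds for large $N$ because $N\theta^5\to\infty$; this is where $\alpha<1/5$ is needed. It follows that

$$\sum\psi_k\delta_k\le2D,\qquad\sum\psi_k\|s_k\|^3\le CD^{3/2}\sum u_k^{-1}\le CD^{3/2}/\theta.$$

By (3.14) and (3.21), $\min_{k\le N}\|G_k\|^2\le C(\theta^2D+\rho D^{3/2}/\theta)$. Undoing the normalization gives (3.20). $\square$

*Proof of Theorem 3.2.* For $\alpha=0$ and for $\alpha\ge1/5$, the upper bound is (3.9). For $0<\alpha<1/5$, Proposition 3.3 applies by Section 2.2 and gives

$$E_N\le C\big(N^{-(1+\alpha)/2}+N^{-(3-5\alpha)/4}\big)\le CN^{-q(\alpha)}.$$

For $\alpha\le1/7$ the lower bound follows from Proposition 3.1, since $\sum_{k\le N}m_k\asymp N^{1+\alpha}$. For $\alpha\ge1/7$ it is Proposition 3.2. $\square$

*Proof of Theorem 3.3.* Both upper bounds are (3.9). In case (i) the sequence $\{m_k\}$ is bounded, and Proposition 3.1 applies.

For (ii), take $h$, $\{\lambda_k\}$ and $\{u_k\}$ from Lemma 2.3. We add to this oscillation a second variable, whose descent hides the oscillation from the test.

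Fix a smooth positive nonincreasing function $\varsigma$ which is constant on $(-\infty,-1]$ and equals $(1+z)^{-1/2}$ for $z\ge0$. For $\kappa\in(0,1]$ put

$$s=\kappa N^{-(1+\alpha)/4},\qquad\phi(z)=-s\int_0^z\varsigma(t)\,dt.$$

Let $z_k$ be the iterates for $\phi$, with $z_0=0$, when every extrapolation is used. The increments $e_k=z_k-z_{k-1}$ are positive and satisfy

$$e_1=\lambda_1s,\qquad e_{k+1}=\beta_ke_k+\lambda_{k+1}s\,\varsigma(z_k+\beta_ke_k).\tag{3.22}$$

The constants below do not depend on $\kappa$ or $N$. We have $m_k=\sum_{j\le k}\prod_{i=j}^{k-1}\beta_i\ge ck^\alpha$, since the products with $k-j\le ck^\alpha$ are at least $1/2$. Induction in (3.22) gives $e_k\ge as\,\varsigma(z_k)m_k$. Hence $z_k\ge cs\,\varsigma(z_k)k^{1+\alpha}$, and so

$$\varsigma(z_k)\le C(sk^{1+\alpha})^{-1/3}.$$

Summing (3.22) now yields

$$ck^{-\alpha}z_k\le e_k+\sum_{i=1}^{k-1}\theta_ie_i\le bs\sum_{i=0}^{k-1}\varsigma(z_i)\le Cs^{2/3}k^{(2-\alpha)/3}.$$

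Thus $z_k\le C(sk^{1+\alpha})^{2/3}$. This has two consequences. First, $-\phi(z_N)\le2s\sqrt{z_N}\le C\kappa^{4/3}$. Second, for $k\le N$,

$$\begin{aligned}\phi(z_k)-\phi(z_k+\beta_ke_k)&\ge\beta_ke_ks\,\varsigma(z_{k+1})\ge\frac{cs^2k^\alpha}{1+z_{k+1}}\\&\ge c\min\{s^2,s^{4/3}k^{(\alpha-2)/3}\}\ge\frac{c\kappa^2}N.\end{aligned}\tag{3.23}$$

Fix $\kappa$ so that $-\phi(z_N)\le\Delta/2$. With $\varepsilon=\eta N^{-1/2}$, define the convex function

$$f(z,w)=\phi(z)+\Psi_{z_{N+1}}(z)+\frac h2(w+\varepsilon)^2.$$

The bound on $-\phi(z_N)$ also holds for $-\phi(z_{N+1})$, after decreasing $\kappa$ if necessary. Since $\phi',\phi'',\phi'''$ are $O(s)$, we have $f\in\mathcal F$ for large $N$.

As long as all extrapolations are accepted, $x_k=(z_k,\varepsilon(u_k-1))$. An extrapolation then raises the last term of $f$ by at most $C\varepsilon^2$, because $\{u_k\}$ is bounded. For a small fixed $\eta>0$ this is less than the gain (3.23). By induction, the first $N$ extrapolations are all accepted.

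Finally, choose $k_1$, independent of $N$, such that $|u_k|\ge c$ for $k\ge k_1$. Then $|\partial_wf(x_k)|\ge ch\varepsilon$ for $k_1\le k\le N$. For $k<k_1$ we have $z_k\to0$ as $N\to\infty$, and so $|\partial_zf(x_k)|\ge s/2\ge\frac\kappa2N^{-1/2}$. $\square$

**Remark 3.1.** Take $\lambda=1/(2L)$ and $\theta_k=\min\{1,(\rho^2\Delta/(L^3k))^{1/7}\}$ in Proposition 3.3. Then $E_N\le CL^{2/7}\rho^{1/7}(\Delta/N)^{4/7}$ for large $N$, with an absolute constant $C$. By [16], every deterministic first-order method needs $\Omega(\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4})$ queries in the worst case over $\mathcal F$ to reach a small gradient norm $\varepsilon$. So this tuning of Algorithm 1 is also optimal in its dependence on $L$, $\rho$ and $\Delta$.

**Remark 3.2.** The lower bounds persist if the objective must also satisfy the assumptions of Theorem 3.1. Each example is smooth, grows quadratically and has initial gap at most $\Delta/2+o(1)$. The finitely many tests that matter are passed strictly whenever $\beta_k>0$. Thus a sufficiently small linear perturbation preserves the bounds, up to a constant factor. By Sard's theorem it can be chosen to give a Morse function, and Morse functions are KL functions.

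**Remark 3.3.** The lower bounds apply to problem (1.1), since it contains the case $g=0$. We make no claim of acceleration for general $g$. For instance, let $g$ be the indicator function of a ball, let $\beta_k>0$, and suppose that consecutive iterates are distinct points of its boundary. Then $v_k$ is infeasible, and Algorithm 1 takes a plain projected gradient step.
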